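\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{babel,lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mal}{\hat\theta_{MAL}}

\begin{document}

\title{Maximum Approximated Likelihood\\ from a Single Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood contributions often have to be computed by numerical integration. Griebel, Heiss, Oettershagen and Weiser showed that the resulting estimator is asymptotically normal and efficient if the contributions and their gradients are approximated with error $o_p(n^{-1/2})$ and their Hessians with error $o_p(1)$. This paper gives a short, self-contained proof. In polar coordinates about the true parameter, one uniform law of large numbers yields an expansion of the objective on the whole parameter space, and the theorem follows by completing a square. There is no preliminary consistency proof, no first-order condition and no derivative of the approximated log-likelihood. The condition on the approximated Hessians is not used.
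\end{abstract}

\section{Introduction}

Let $z_1,\dots,z_n\in\cZ$ be an i.i.d.\ sample from a density $f(z;\theta_0)$ with $\theta_0\in\Theta\subset\R^p$. The maximum likelihood (ML) estimator maximizes
\begin{equation}
L_n(\theta)=\frac1n\sum_{i=1}^n\log f(z_i;\theta).
\end{equation}
In models with latent variables, $f$ is an integral that has no closed form. One replaces it by an approximation $\tilde f_r$, typically an $r$-point quadrature rule, and ties the accuracy to the sample size through a link function $r=R(n)$. The \emph{maximum approximated likelihood} (MAL) estimator $\mal$ is a maximizer over $\Theta$ of
\begin{equation}
\tilde L_n(\theta)=\frac1n\sum_{i=1}^n\log\tilde f_{R(n)}(z_i;\theta).
\end{equation}
\citet{GHOW}, GHOW below, measure the accuracy by
\begin{equation}\label{eq:error}
\cE(r)=\sup_{z,\theta}\big|\tilde f_r(z;\theta)-f(z;\theta)\big|
+\sup_{z,\theta}\big\|\nabla\tilde f_r(z;\theta)-\nabla f(z;\theta)\big\|,
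\end{equation}
where derivatives refer to $\theta$. Their main result, Theorem~8, concerns regular models with $f$ bounded away from zero. It states that $\mal$ has the efficient normal limit if $\sqrt n\,\cE(R(n))\to0$ and $\nabla^2\tilde f_{R(n)}\to\nabla^2f$ uniformly, both in probability.

Earlier arguments add the approximation to the classical theory of \citet{NM}, NM below. That theory has two stages, each with its own uniform law of large numbers. The first proves consistency, and the second linearizes the first-order condition. GHOW carry the approximation through both stages by bounding $\log\tilde f_r-\log f$, its gradient and its Hessian. Related conditions on log-likelihood contributions appear in \citet{AGH}. The shortest earlier route known to us is that of \citet[Lemma~1 and Theorem~2]{Ogden}, who expands the exact score about the exact ML estimator and already needs no approximation of the Hessian. To obtain the theorem of GHOW from it, one must still prove that both estimators are consistent, that the exact Hessian converges, that the exact estimator is asymptotically normal, and that \eqref{eq:error} controls the error in the score.

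This paper replaces the two stages by one expansion. We write $\theta=\theta_0+tv$ with $\|v\|=1$, subtract the linear term from the log-likelihood, and divide by $t^2$. The quotient is continuous on a compact set of pairs $(t,v)$ that includes $t=0$. A single uniform law therefore controls the objective both near $\theta_0$ and far from it. The approximation only changes the coefficient of $t$, by $o_p(n^{-1/2})$.

The individual devices have precedents. Comparing objective values and completing a square is the method of \citet{Chernoff}, \citet{Pollard85} and NM (Theorem~7.1), who apply it once consistency is known. Radial coordinates and normalized likelihood ratios are used for mixture models by \citet{DG} and \citet{Gassiat}. The stability of maximizers under Lipschitz perturbations, given quadratic growth, is standard in optimization \citep[Proposition~4.32]{BS}. That $\int f=1$ determines the quadratic term is familiar from Le Cam's theory, see \citet{Pollard97}. Our contribution is to combine these devices into a proof from which the intermediate results listed above disappear.

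Section~\ref{sec:general} shows what the expansion implies for a general extremum estimator. Section~\ref{sec:mal} establishes the expansion for the MAL estimator, and Section~\ref{sec:summary} compares the proof with the earlier ones. The appendix proves the elementary uniform law that we use. It also contains supplements that the main proof does not need.

\section{Approximated objective functions in polar coordinates}\label{sec:general}

Let $\Theta$ be compact with $\theta_0$ in its interior. From now on we translate the parameter so that $\theta_0=0$. The set
\[
T=\{(t,v):\ t\ge0,\ \|v\|=1,\ tv\in\Theta\}
\]
is compact and contains $(0,v)$ for every unit vector $v$. We abbreviate ``with probability approaching one'' by w.p.a.1. As usual, estimators and suprema are taken to be measurable.

\begin{thm}\label{thm:general}
Assume that, w.p.a.1, the objective function $\tilde Q_n$ satisfies
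\begin{equation}\label{eq:expansion}
\tilde Q_n(tv)-\tilde Q_n(0)=t\,\big(v^\top S_n+a_n(t,v)\big)-t^2\big(\kappa(t,v)+b_n(t,v)\big)\quad\text{on }T,
\end{equation}
where
(i) $S_n=O_p(n^{-1/2})$, $\sup_T|a_n|=o_p(n^{-1/2})$ and $\sup_T|b_n|=o_p(1)$;
(ii) $\kappa$ is nonrandom, continuous and positive on $T$;
(iii) $\kappa(0,v)=\frac12v^\top Jv$ for a symmetric positive definite matrix $J$.
Put $\theta^*=J^{-1}S_n$. Then
\[
\hat\theta=\theta^*+o_p(n^{-1/2})
\]
for every estimator $\hat\theta\in\Theta$ with $\tilde Q_n(\hat\theta)\ge\max\{\tilde Q_n(0),\tilde Q_n(\theta^*)\}$ w.p.a.1, and in particular for every maximizer of $\tilde Q_n$.
\end{thm}

\begin{proof}
Let $c=\min_T\kappa>0$. W.p.a.1 we have $\kappa+b_n\ge c/2$ on $T$, and then $\tilde Q_n(\hat\theta)\ge\tilde Q_n(0)$ gives
\[
\|\hat\theta\|\le\frac2c\Big(\|S_n\|+\sup_T|a_n|\Big)=O_p(n^{-1/2}).
\]
Also $\theta^*=O_p(n^{-1/2})$, so $\theta^*\in\Theta$ w.p.a.1. As $\kappa$ is uniformly continuous, at either of these two points $\theta$ the right-hand side of \eqref{eq:expansion} equals $\theta^\top J\theta^*-\frac12\theta^\top J\theta+o_p(1/n)$. Hence, w.p.a.1,
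\[
0\le\tilde Q_n(\hat\theta)-\tilde Q_n(\theta^*)=-\tfrac12(\hat\theta-\theta^*)^\top J(\hat\theta-\theta^*)+o_p(1/n).\qedhere
\]
\end{proof}

\section{The maximum approximated likelihood estimator}\label{sec:mal}

\subsection{Asymptotic normality}

Each $f_\theta=f(\,\cdot\,;\theta)$ is a probability density with respect to a measure $\mu$ on $\cZ$. In a conditional model, $\mu$ includes the distribution of the exogenous variables. We suppress the argument $z$ and write
\[
\E g=\int gf_0\,d\mu,\qquad \Pn g=\frac1n\sum_{i=1}^ng(z_i),\qquad s=\nabla\log f_\theta\big|_{\theta=0},\qquad S_n=\Pn s.
\]
The approximations $\tilde f_r$ are differentiable in $\theta$, as \eqref{eq:error} presupposes, and they may be random.

\begin{thm}\label{thm:main}
Assume that
\begin{enumerate}
\item[(i)] $\Theta$ is compact and contains a ball $B=\{\|\theta\|\le\rho\}$ with $\rho>0$, and $\mu(f_\theta\ne f_0)>0$ for $\theta\ne0$;
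\item[(ii)] $f\ge\delta>0$ on $\cZ\times\Theta$, $f$ is continuous in $\theta$, and $\E\sup_\Theta|\log f_\theta|<\infty$;
\item[(iii)] $f$ is twice continuously differentiable on $B$, and $\int\sup_B\big(\|\nabla f_\theta\|+\|\nabla^2f_\theta\|\big)\,d\mu<\infty$;
\item[(iv)] $\cI=\E[ss^\top]$ exists and is nonsingular;
\item[(v)] $\E\sup_B\|\nabla^2\log f_\theta\|<\infty$;
\item[(vi)] $\sqrt n\,\cE(R(n))\to0$ in probability.
\end{enumerate}
Then $\mal-\theta_0=\cI^{-1}S_n+o_p(n^{-1/2})$. Moreover, $\mal$ is consistent and
\[
\sqrt n\,\big(\mal-\theta_0\big)\overset{d}{\to}N(0,\cI^{-1}).
\]
\end{thm}

\begin{proof}
We establish \eqref{eq:expansion} for $\tilde L_n$. Put
\[
u_\theta=\frac{f_\theta}{f_0}-1,\qquad
M=1+\frac2\rho+\frac1{f_0}\sup_B\big(\|\nabla f_\theta\|+\|\nabla^2f_\theta\|\big).
\]
Then $\E u_\theta=0$ because densities integrate to one, and $\E M<\infty$ by (iii).

\medskip\noindent\emph{Step 1: the exact log-likelihood.} For $(t,v)\in T$ with $t>0$, define $q$ by
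\begin{equation}\label{eq:q}
\log f_{tv}-\log f_0=t\,v^\top s-t^2q(t,v).
\end{equation}
For $t\le\rho$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
q(t,v)=-\int_0^1(1-\tau)\,v^\top\big(\nabla^2\log f_{\tau tv}\big)v\,d\tau,
\end{equation}
which extends $q$ continuously to all of $T$. We have $\E\sup_T|q|<\infty$: use \eqref{eq:taylor} and (v) for $t\le\rho$, and \eqref{eq:q}, (ii) and (iv) for $t>\rho$. By the uniform law of large numbers (Lemma~\ref{lem:ulln}), $\kappa=\E q$ is continuous and $b_n=\Pn q-\kappa$ satisfies $\sup_T|b_n|=o_p(1)$. Averaging \eqref{eq:q} over the sample yields
\begin{equation}\label{eq:exact}
L_n(tv)-L_n(0)=t\,v^\top S_n-t^2\big(\kappa(t,v)+b_n(t,v)\big).
\end{equation}

\medskip\noindent\emph{Step 2: the coefficients.} Taylor's formula for $f$ gives
\begin{equation}\label{eq:u}
|u_{tv}-t\,v^\top s|\le Mt^2\qquad(t\le\rho).
\end{equation}
Taking expectations, dividing by $t$ and letting $t\downarrow0$ shows that $\E s=0$. Thus $\sqrt n\,S_n\overset{d}{\to}N(0,\cI)$ by the central limit theorem. Since $s$ and $u_{tv}$ both have mean zero, \eqref{eq:q} gives
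\begin{equation}\label{eq:kappa}
\kappa(t,v)=\E\,\frac{\psi(u_{tv})}{t^2}\quad(t>0),\qquad\text{where }\psi(u)=u-\log(1+u).
\end{equation}
This is positive by (i), because $\psi(u)>0$ for $u\ne0$. As $t\downarrow0$, the integrand tends to $\frac12(v^\top s)^2$, and by \eqref{eq:u} it is at most $M+\sup_T|q|$. Dominated convergence gives $\kappa(0,v)=\frac12v^\top\cI v$, which is positive by (iv).

\medskip\noindent\emph{Step 3: the approximation.} Let $e_\theta=\tilde f_{R(n)}(\,\cdot\,;\theta)-f_\theta$ and $\varepsilon=\cE(R(n))$. We work on the event $\varepsilon\le\delta/2$, which holds w.p.a.1. For all $\theta\in\Theta$,
\[
|e_\theta-e_0|\le\varepsilon M\|\theta\|,\qquad
\Big|\frac1{f_\theta}-\frac1{f_0}\Big|=\frac{|u_\theta|}{f_\theta}\le\frac{M\|\theta\|}{\delta}.
\]
On $B$, both bounds follow from the mean value theorem. Outside $B$, the left-hand sides are at most $2\varepsilon$ and $1/\delta$, while $M\|\theta\|\ge2$. Since $|e_\theta/f_\theta|\le\frac12$ and $\log(1+x)$ is $2$-Lipschitz for $x\ge-\frac12$,
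\[
\Big|\log\Big(1+\frac{e_\theta}{f_\theta}\Big)-\log\Big(1+\frac{e_0}{f_0}\Big)\Big|
\le\frac{2|e_\theta-e_0|}{f_\theta}+2|e_0|\,\Big|\frac1{f_\theta}-\frac1{f_0}\Big|
\le\frac{4\varepsilon}{\delta}M\|\theta\|.
\]
Now $\tilde L_n(\theta)-L_n(\theta)=\Pn\log(1+e_\theta/f_\theta)$. Replacing $L_n$ by $\tilde L_n$ in \eqref{eq:exact} therefore adds a term $t\,a_n(t,v)$ with
\[
\sup_T|a_n|\le\frac{4\varepsilon}{\delta}\,\Pn M=o_p(n^{-1/2}),
\]
by (vi). Theorem~\ref{thm:general} applies with $J=\cI$, and the limit law follows from that of $S_n$.
\end{proof}

\subsection{The scope of the assumptions}

Theorem~\ref{thm:main} contains Theorem~8 of GHOW. Conditions (i)--(v) are those of NM (Theorems~2.5 and~3.3), which GHOW adopt in their Lemmas~5 and~6, together with the lower bound on $f$ from their Theorem~7. In their setting $f(z;\cdot)$ is continuous for every $z$, being a uniform limit of the $\tilde f_r(z;\cdot)$. Condition (vi) is their condition 8(ii).

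We have not used their assumptions that $\tilde f_r$ is bounded and twice differentiable and that its Hessian converges. Nor do we need the derivatives of $f$ to be bounded uniformly in $z$, as the constants $C_1(f)$ and $C_2(f)$ in their proof require. The choice $\tilde f_r=f$ is allowed, so the limit law of the exact ML estimator is a special case, and the two estimators differ by $o_p(n^{-1/2})$.

\begin{remark}
Lemma~6 of GHOW departs from NM in two places, evidently through misprints. First, it defines $\cI$ with $\nabla f$ in place of $\nabla\log f$. Since $f\ge\delta$, existence and nonsingularity of that matrix imply (iv), but the matrix in the limit law must be the Fisher information. Second, it has the score at $\theta_0$ in place of the Hessian in (v). Theorem~\ref{thm:drop} in the appendix shows that (v) can be deleted altogether, so the hypotheses as printed are covered as well.
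\end{remark}

\section{Comparison and conclusions}\label{sec:summary}

The complete proof consists of Theorem~\ref{thm:general}, the three steps above and the covering argument of Lemma~\ref{lem:ulln}. Beyond calculus and dominated convergence, it relies only on the ordinary law of large numbers and central limit theorem. Table~\ref{tab:compare} lists what the earlier routes require when they are traced back to the same starting point.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{5.4cm}|p{2.3cm}|p{2.3cm}|p{2.3cm}|}
\hline
 & GHOW & Ogden & This paper\\
\hline
Uniform laws of large numbers & two & two & one\\
Preliminary consistency proofs & one & two & none\\
Linearized first-order conditions & one & two & none\\
Inversions of a random Hessian & one & two & none\\
Bounds on $\log\tilde f_r-\log f$ & three & two & one\\
Information inequality and identity & separate & separate & both in \eqref{eq:kappa}\\
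Comparisons of objective values & one & two & two\\
\hline
\end{tabular}
\caption{Steps in a complete proof of Theorem~\ref{thm:main}. Both earlier routes are completed by the proofs in NM, and Ogden's also by bounds on the value and gradient of $\log\tilde f_r-\log f$. Their comparisons of objective values occur within the consistency proofs.}\label{tab:compare}
\end{table}

If the theory of the exact estimator is taken for granted, Ogden's transfer step is itself only a few lines long. The saving here lies in the argument as a whole. Identification and nonsingular information become the single statement that $\kappa>0$ on a compact set, and the approximation enters through a single Lipschitz bound. The limit distribution then follows by comparing the objective at the estimator with its values at two other points.

\appendix
\section{Appendix: Auxiliary results}

Step~1 used the following classical fact, see \citet{Jennrich} or NM (Lemma~2.4).

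\begin{lemma}\label{lem:ulln}
Assume that (i) $K$ is a compact metric space; (ii) $g(x)=g(z;x)$ is continuous at each $x\in K$ with probability one; (iii) $\E\sup_K|g|<\infty$. Then $\E g$ is continuous and $\sup_K|\Pn g-\E g|\to0$ almost surely.
\end{lemma}

\begin{proof}
Fix $\eta>0$. By dominated convergence, each $x$ has an open neighborhood $U_x$ such that $w_x=\sup_{y\in U_x}|g(y)-g(x)|$ satisfies $\E w_x\le\eta$. This proves that $\E g$ is continuous. Cover $K$ by $U_{x_1},\dots,U_{x_m}$. Then
\[
\sup_K|\Pn g-\E g|\le\max_{j\le m}\Big(|\Pn g(x_j)-\E g(x_j)|+\Pn w_{x_j}+\E w_{x_j}\Big).
\]
By the law of large numbers, the right-hand side almost surely has a limit of at most $2\eta$.
\end{proof}

Next we remove the envelope condition on the Hessian of $\log f$. It served only to control the logarithm where $f_\theta/f_0$ is small. Such values lower the objective, so they can be truncated.

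\begin{thm}\label{thm:drop}
Theorem~\ref{thm:main} holds without assumption (v).
\end{thm}

\begin{proof}
For $u\in\R$ let $\bar\psi(u)=\psi(\max\{u,-\frac12\})$. Since $|\psi'(u)|\le\min\{1,2|u|\}$ for $u\ge-\frac12$, the function $\bar\psi$ is $1$-Lipschitz, and $0<\bar\psi(u)\le u^2$ for $u\ne0$. For $-1<u<-\frac12$ we have $\log(1+u)\le u-\bar\psi(u)<0$. Hence $\bar\psi\le\psi$ and $|u-\bar\psi(u)|\le|\log(1+u)|$ on $(-1,\infty)$.

In place of \eqref{eq:q}, define $\bar q$ by
\[
u_{tv}-\bar\psi(u_{tv})=t\,v^\top s-t^2\bar q(t,v).
\]
For each $z$ we have $\bar q=q$ for all sufficiently small $t$, uniformly in $v$, so $\bar q$ extends continuously to $T$. For $t\le\rho$, \eqref{eq:u} gives $\bar\psi(u_{tv})\le(\|s\|^2+M)t^2$ and thus $|\bar q|\le\|s\|^2+2M$. For $t>\rho$, we have $|\bar q|\le\|s\|/\rho+2\sup_\Theta|\log f_\theta|/\rho^2$. So $\E\sup_T|\bar q|<\infty$ without (v), and Steps~1 and~2 apply with $\bar q,\bar\psi$ in place of $q,\psi$. Step~3 is unchanged. Consequently
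\[
\tilde Q_n(\theta)=\tilde L_n(\theta)+\Pn\big[\psi(u_\theta)-\bar\psi(u_\theta)\big]
\]
satisfies the assumptions of Theorem~\ref{thm:general} with $\kappa=\E\bar q$ and $J=\cI$.

We have $\tilde Q_n\ge\tilde L_n$, with equality at $0$. Equality also holds at $\theta^*=\cI^{-1}S_n$ w.p.a.1. Indeed, $W=M+\|s\|^2$ is integrable, so $n\Pr(W>\eta n)\to0$ for every $\eta>0$. Therefore $w_n=\|\theta^*\|^2\max_{i\le n}W(z_i)=o_p(1)$, and \eqref{eq:u} gives $\max_{i\le n}|u_{\theta^*}(z_i)|\le\sqrt{w_n}+w_n\le\frac12$ w.p.a.1. It follows that, w.p.a.1,
\[
\tilde Q_n(\mal)\ge\tilde L_n(\mal)\ge\max\{\tilde Q_n(0),\tilde Q_n(\theta^*)\},
\]
and Theorem~\ref{thm:general} applies to $\mal$.
\end{proof}

We close with two companion results of GHOW.

\begin{remark}
Their Theorem~4 treats a general objective $Q_n$ that converges uniformly in probability to a continuous $Q_0$ with unique maximizer $0$. On $B$, its continuous Hessian converges uniformly in probability to $H(\theta)$, which is continuous and nonsingular at $0$. Further, $S_n=\nabla Q_n(0)$ satisfies $\sqrt n\,S_n\overset{d}{\to}N(0,\Sigma)$, and $D_n=\tilde Q_n-Q_n$ satisfies $\sup_\Theta|D_n|=o_p(1)$ and $\sup_B\|\nabla D_n\|=o_p(n^{-1/2})$.

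These conditions also give \eqref{eq:expansion}. The quotient $(t\,v^\top S_n-Q_n(tv)+Q_n(0))/t^2$ converges in probability to $\kappa(t,v)=(Q_0(0)-Q_0(tv))/t^2>0$, uniformly for $t$ bounded away from zero. By Taylor's formula as in \eqref{eq:taylor}, the convergence is also uniform for $t\le\rho$, and $\kappa$ extends continuously to $t=0$ with $J=-H(0)$. This matrix is positive semidefinite by continuity of $\kappa$, hence positive definite. The increment $D_n(tv)-D_n(0)$ is absorbed in $t\,a_n$ for $t\le\rho$ and in $t^2b_n$ for $t>\rho$. Theorem~\ref{thm:general} then yields their limit $N(0,J^{-1}\Sigma J^{-1})$, with no condition on $\nabla^2D_n$.
\end{remark}

\begin{remark}
Their Theorem~7 asserts consistency alone, assuming compactness, identification, condition (ii) with continuity as in Lemma~\ref{lem:ulln}, and $\sup_{z,\theta}|e_\theta|\to0$. Here the usual argument of \citet{Wald} suffices. By Lemma~\ref{lem:ulln}, $L_n$ converges uniformly to the continuous function $L(\theta)=\E\log f_\theta$. So does $\tilde L_n$, because eventually $|\tilde L_n-L_n|\le2\sup_{z,\theta}|e_\theta|/\delta$. Thus $L(0)-L(\mal)\le2\sup_\Theta|\tilde L_n-L|=o_p(1)$. Since $L(0)-L(\theta)=\E\psi(u_\theta)>0$ for $\theta\ne0$, compactness gives $\mal\to\theta_0$ in probability.
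\end{remark}

\end{document}
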